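# A Fibonacci Law for the Sample Complexity of Efficient Mahalanobis Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the labels depend on the data only through a low-rank Mahalanobis metric and a simple classifier, then polynomially many examples suffice for learning, however many features are uninformative. We determine how many examples are needed when the learner's running time is also limited. Suppose that the metric has rank $r$, the label probability is a $\lambda$-Lipschitz function of the transformed point with a bounded number of linear pieces, and the distribution on the unit ball is arbitrary. For learners running in quasi-polynomial time, the worst-case sample complexity of reaching excess error $\epsilon$ is

$$\exp\Big(\Theta\big(\log^{F_{r+1}}(\lambda/\epsilon)\big)\Big),$$

where $F_{r+1}=1,2,3,5,8,\dots$ for $r=1,2,3,4,5,\dots$ are the Fibonacci numbers. The upper bound is unconditional and independent of the representation dimension. The matching lower bound holds for all such learners under the learning with errors assumption, and unconditionally for statistical query algorithms.

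## 1 Introduction

Data sets often record far more measurements than a prediction task needs. Metric learning responds by looking for a linear map $M$ that keeps the useful combinations of measurements and discards the rest. The hope is that the cost of learning depends on the complexity of a good $M$ and not on the number of measurements.

Verma and Branson (2015) made this hope precise. They showed that the sample complexity of metric learning can be bounded in terms of an intrinsic complexity of the best metric. They did so both for distance-based objectives and for objectives defined through a downstream classifier. Their guarantees concern the minimizer of a regularized empirical error, and in the classifier-based framework finding it is a non-convex problem. This leaves open what a learner with limited time can achieve. How does its sample complexity grow with the intrinsic complexity of the metric?

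We answer this question exactly for piecewise-linear base classifiers, measuring intrinsic complexity by rank. We assume that the base classifier, applied to $Mx$, gives the probability of the label. Apart from a norm bound, we assume nothing about the distribution of $x$.

Write $L=\log(\lambda/\epsilon)$. A learner with unlimited time needs $2^{O(L)}$ examples at every rank. We show that a simple kernel algorithm succeeds with $2^{O(L^{F_{r+1}})}$ examples, in time polynomial in that number and in the dimension (Theorem 2). We then show that no quasi-polynomial time learner can lower the exponent $F_{r+1}$, even if it knows the base classifier and only the metric is unknown (Theorem 5). Thus rank one is polynomial and rank two is not. Each further informative direction multiplies the exponent by about the golden ratio, so no single quasi-polynomial bound covers all constant ranks.

The Fibonacci numbers come from a question about polynomials, which we settle in Lemmas 1 and 3. Suppose that a polynomial must have the sign of $\min(u,v)$ over $\ell$ dyadic scales of $u$ and $\ell'$ dyadic scales of $v$. It must then grow by a factor $2^{\Theta(\ell\ell')}$. Once it is that large, sign errors at distance $2^{-\Theta(\ell\ell')}$ in a third direction begin to matter. The numbers of relevant scales in successive directions therefore satisfy $\ell_{d+2}\asymp \ell_d\ell_{d+1}$.

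## 2 Preliminaries

Observations $x$ lie in the unit ball of $\mathbb R^D$ and have labels $y\in\{0,1\}$. As in Verma and Branson (2015), a metric is a $D\times D$ matrix with largest singular value one. We consider the class

$$\mathcal M_r:=\{M \mid \sigma_{\max}(M)=1,\ \operatorname{rank}M\le r\},\qquad r\le D.$$

Their complexity measure $\|M^{\mathsf T}M\|_F^2$ is at most $r$ on this class. It equals $r$ for the metrics in our lower bound.

**Base classifiers.** A function has $K$ *pieces* if it is built from at most $K$ distinct affine functions by taking maxima and minima. Every continuous piecewise-linear function has this form (Ovchinnikov, 2002). Let $\mathcal H_{K,\lambda}$ be the class of functions $h:\mathbb R^D\to[0,1]$ with $K$ pieces, each $\lambda$-Lipschitz. Examples include ReLU networks of bounded size and clipped margins of nearest-prototype rules.

**Classifier-based error.** We call a distribution $\mathcal D$ on labeled observations *$(r,K,\lambda)$-structured* if

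$$\eta(x):=\mathbf P[y=1\mid x]=h(Mx)\qquad\text{for some } M\in\mathcal M_r,\ h\in\mathcal H_{K,\lambda}.$$

Let $\operatorname{err}(f,\mathcal D):=\mathbf P[f(x)\ne y]$. The smallest possible error, $\operatorname{err}^*(\mathcal D)$, is attained by thresholding $h(Mx)$ at $1/2$. A learner has *accuracy* $\epsilon$ if, with probability at least $2/3$, it returns a classifier $f$ with

$$\operatorname{err}(f,\mathcal D)\le \operatorname{err}^*(\mathcal D)+\epsilon .$$

The classifier may have any form. We call the learner *efficient* if both it and its output run in time $\operatorname{poly}(D)\cdot\exp(\log^{c}(\lambda/\epsilon))$ for some constant $c$.

**Conventions.** Throughout, $\lambda\ge1$, $\epsilon\le 1/2$, and logarithms are in base two. Implicit constants depend only on $r$ and $K$. Running time counts arithmetic operations on real numbers. The Fibonacci numbers are $F_1=F_2=1$ and $F_{d+2}=F_d+F_{d+1}$. For a polynomial $R$, we write $\|R\|$ for the sum of the absolute values of its coefficients.

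## 3 Learning from Low-Degree Moments

Suppose that a learner predicts the probability $c$ on some part of the population, and that this prediction is inaccurate. The residual $h(Mx)-c$ is a piecewise-linear function of $r$ hidden coordinates. The learner can improve its prediction if the residual correlates with a low-degree polynomial. We determine how weak the best such correlation can be.

### 3.1 Upper Bound Analysis

**Lemma 1.** *Let $\Phi:\mathbb R^r\to\mathbb R$ have $K$ pieces, each $1$-Lipschitz, with $|\Phi|\le1$ on the unit ball. Let $\mu$ be a probability measure on the unit ball with $\int|\Phi|\,d\mu\ge2^{-L}$, where $L\ge1$. Then, for some $A=O(L^{F_{r+1}})$, there is a monomial $u^\alpha$ of degree at most $A$ with*

$$\Big|\int u^\alpha\,\Phi(u)\,d\mu(u)\Big|\ge 2^{-A}.$$

Approximating $\Phi$ uniformly to within $2^{-L}$ can require degree exponential in $L$. The proof of the lemma avoids this by matching only the sign of $\Phi$.

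Lemma 1 suggests an algorithm. Keep a predictor with finitely many values, and on each of its level sets use a kernel to find a polynomial correlated with the residual. Then move the predictor in that direction and repeat.

**Theorem 2.** *Fix $r$ and $K$. There is a learner with accuracy $\epsilon$ on every $(r,K,\lambda)$-structured distribution that uses*

$$m=\exp\Big(O\big(\log^{F_{r+1}}(\lambda/\epsilon)\big)\Big)$$

*examples and time $\operatorname{poly}(D,m)$. It also returns a predictor $p$ with $\mathbb E|p(x)-\eta(x)|\le\epsilon$.*

### 3.2 Lower Bound Analysis

The exponent in Lemma 1 is optimal. We prove this by constructing a residual whose low-degree moments are all tiny. We state the result in the form needed later: a small amount of Gaussian smoothing almost erases the residual.

**Lemma 3.** *Fix $r\ge2$. For every large $n$ there are a function $\psi:\mathbb R^r\to[-\frac12,\frac12]$, a probability measure $\mu$ with $\log^{O(1)}n$ atoms in $[-\frac1n,\frac1n]^r$, and a number $\zeta=\exp(-\Theta(\log^{F_{r+1}}n))$, such that:*

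1. *$\psi$ has $14r$ pieces, each $n^2$-Lipschitz, and $\psi(z)=0$ whenever $\|z\|\ge\frac12$;*
2. *$\int|\psi|\,d\mu\ge n^{-O(1)}$;*
3. *the signed measure $\psi\mu$ satisfies $\|(\psi\mu)*\mathcal N(0,n^{-2}I)\|_{L^1}\le\zeta$.*

## 4 Hiding the Signal among Uninformative Features

Lemma 3 limits methods based on moments. To limit all efficient learners, we embed its $r$ coordinates in a space of high dimension. We use the learning with errors (LWE) problem of Regev (2009), with binary secrets as in Brakerski et al. (2013). An LWE sample is a pair $(a,\langle a,s\rangle+e \bmod q)$. Here $a$ is uniform in $\mathbb Z_q^n$ and $e$ is independent noise. The secret $s$ is uniform in $\{0,1\}^n$ and is shared by all samples.

**Assumption (quasi-polynomial hardness of LWE).** *For every constant $c$ there are a modulus $q\le\exp(\operatorname{polylog} n)$ and an integer noise distribution supported on $[-\alpha q,\alpha q]$, with $1/q\le\alpha\le2^{-\log^c n}$, for which the following holds. No algorithm running in time $2^{\log^cn}$, even with advice depending on $n$, distinguishes LWE samples from uniform samples with advantage $n^{-2}$ for infinitely many $n$.*

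This asks for less than the subexponential hardness commonly assumed in cryptography.

It is convenient to work modulo one. Let $\beta:=\zeta^2$, with $\zeta$ from Lemma 3. A *torus sample* with secret $s$ is a pair $(a,\langle a,s\rangle+e\bmod 1)$, where $a$ is uniform on $[0,1)^n$ and $e$ is independent and uniform on $[-\beta,\beta]$.

**Lemma 4.** *Fix $r\ge2$, let $n$ be large, and put $D=r(n+1)$. There are $h_n\in\mathcal H_{14r,n^5}$ and a randomized map from $r$ points of $[0,1)^{n+1}$ to one example $(x,y)$ with the following properties. Given $\mu$, the map takes polynomial time, up to sampling error $e^{-n}$.*

1. *Suppose that the inputs are torus samples whose secret $s$ has $\lfloor n/2\rfloor$ ones. Then the output is within total variation distance $O(\zeta)$ of a distribution $\mathcal D_s$ with $\eta(x)=h_n(M_sx)$, where $M_s\in\mathcal M_r$. Moreover, $\operatorname{err}^*(\mathcal D_s)\le\frac12-n^{-O(1)}$.*
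2. *If the inputs are uniform, then $x$ and $y$ are independent and $|\mathbf P[y=1]-\frac12|\le\zeta$.*

The observation $x$ is an encryption of a point drawn from $\mu$, and the metric decrypts it. A linear map cannot reduce modulo one, so decryption usually fails by an integer offset. We apply a fresh random linear distortion to each example, which turns every nonzero offset into Gaussian smoothing. By Lemma 3, the label is then almost exactly a fair coin. This is what the base classifier predicts away from the origin.

**Theorem 5.** *Fix $r\ge2$. There are constants $c,C>0$ such that the following holds with $D=r(n+1)$ and $\lambda=1/\epsilon=n^C$. Consider learners that have accuracy $\epsilon$ whenever $\eta(x)=h_n(Mx)$ for some $M\in\mathcal M_r$, and put*

$$m_0:=\exp\big(c\log^{F_{r+1}}(\lambda/\epsilon)\big).$$

1. *Under the LWE assumption, every efficient learner uses more than $m_0$ examples for all large $n$.*
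2. *Unconditionally, for all large $n$, every statistical query learner whose queries have tolerance at least $1/m_0$ makes more than $2^{n/2}$ queries.*

A statistical query of tolerance $\tau$ returns the expectation of a chosen $[-1,1]$-valued function of $(x,y)$, with error at most $\tau$.

For $r=1$, deciding the bias of a coin already takes $\Omega(1/\epsilon^2)$ examples. Combining this observation with Theorems 2 and 5 gives our main conclusion.

**Corollary 6.** *Fix $r\ge1$ and $K\ge14r$, and take $\lambda=1/\epsilon$. Under the LWE assumption, the optimal sample complexity of efficient learning on $(r,K,\lambda)$-structured distributions, in the worst case over $D$, is $\exp(\Theta(\log^{F_{r+1}}(\lambda/\epsilon)))$.*

## 5 Discussion and Conclusion

Earlier analyses of intrinsic complexity in metric learning are statistical. Verma and Branson (2015) use norms of the metric, Jain et al. (2017) use rank and sparsity, and Palias and Kabán (2023) use random compression. In our setting, least squares over all pairs $(h,M)$ needs only $\operatorname{poly}(\lambda/\epsilon)$ examples, by the vector contraction inequality of Maurer (2016). The superpolynomial growth in Corollary 6 is therefore entirely computational.

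Our results also separate the two frameworks of Verma and Branson. Suppose that the probability that a pair is similar is a function of $\|M(x-x')\|^2$ with a bounded number of pieces. This squared distance is a single linear form in $(x-x')(x-x')^{\mathsf T}$. The rank-one case of Theorem 2 then gives a polynomial bound, whatever the rank of $M$.

Our label model is the probabilistic concept model of Kearns and Schapire (1994). Kalai and Sastry (2009) and Kakade et al. (2011) learn monotone classifiers of rank one in polynomial time. The closest published algorithms for higher rank are the kernel methods of Goel et al. (2017) and Goel and Klivans (2019). They rely on polynomial approximation, and their bounds for ReLU networks are exponential in $1/\epsilon$. Chen et al. (2021) treat piecewise-linear functions of low rank under Gaussian inputs.

The iteration we use is multicalibration (Hébert-Johnson et al., 2018), viewed as boosting for regression (Globus-Harris et al., 2023). Its kernel is due to Shalev-Shwartz et al. (2011). What is new in Theorem 2 is the analysis in Lemma 1.

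Hardness results for noise-free networks and intersections of halfspaces use a number of units that grows with the dimension (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Tiegel, 2024). Closest to Theorem 5 is the statistical query lower bound of Diakonikolas et al. (2025) for three-class linear classification with random noise. Their targets are discontinuous, so the bound does not address Lipschitz classifiers. Their construction already uses a region in which the label is distributed as a mixture of the other labels. The passage from LWE to Gaussian data in Lemma 4 follows Bruna et al. (2021) and Gupte et al. (2022), to which we add the random distortion.

The polynomial arguments build on classical work. Minsky and Papert (1969) showed that a conjunction of two thresholds has unbounded threshold degree. The rational approximations of Newman (1964) were used to combine thresholds by Beigel et al. (1995), and for learning by Klivans et al. (2004). Sherstov (2013) showed that such approximations govern the threshold degree of conjunctions. Lemma 1 and Lemma 7 below track the size of these polynomials when different coordinates have different numbers of scales.

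Several questions remain. Our learner returns a predictor and does not recover $M$. Our upper bound does not cover smooth activations, and we have not optimized the number $14r$ of pieces. Finally, the lower bound uses label noise. It does not settle the complexity of learning a constant number of halfspaces from noise-free labels, studied by Alman et al. (2026).

## A Appendix: Proofs

### A.1 Proof of Lemma 1

Let $\pi:=|\Phi|\mu$. Its total mass lies between $2^{-L}$ and $1$. A *$d$-flat* is an affine subspace of dimension $d$. Flats of negative dimension are empty, and the distance to an empty set is infinite.

**Proof overview.** We find a dimension $d$ at which $\pi$ is spread out, while at dimension $d+1$ it is not. This yields a $d$-flat near which $\pi$ has substantial mass away from all the relevant smaller flats. We then multiply three polynomials. The first matches the sign of $\Phi$ on the flat, the second suppresses the other $d$-flats, and the third suppresses neighborhoods of the smaller flats.

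**Choosing the dimension.** Put $n_{r+1}=1$ and, for $d=r,\dots,0$, define the constants

$$p_d=K^2+K+n_{d+1},\qquad n_d=n_{d+1}(p_d+1),\qquad C_{d+1}=3(2p_d+1).$$

Let $\kappa$ be a large constant, to be fixed last. Put $A_0=L$ and

$$\ell_d=\begin{cases}1,&d\le1,\\ A_{d-1},&d\ge2,\end{cases}\qquad\qquad A_{d+1}=\kappa^{\,n_{d+1}+1}\,\ell_dA_d .$$

Once $\kappa$ is fixed, $A_d=\Theta(L^{F_d})$ for $d\ge1$. In the rest of the proof, implicit constants do not depend on $\kappa$ until we fix it.

Call $\pi$ *$d$-spread* if the following holds for every choice of at most $n_d$ flats of dimension $d-1$ and at most $n_d$ flats of dimension $d-2$. The set of points farther than $2^{-A_d}$ from each of the former, and farther than $2^{-C_d\ell_d}$ from each of the latter, has $\pi$-mass at least $2^{-A_d}$.

The measure $\pi$ is $0$-spread, since both distance conditions are then vacuous. It is not $(r+1)$-spread, since $\mathbb R^r$ is an $r$-flat. Fix $d\in\{0,\dots,r\}$ such that $\pi$ is $d$-spread but not $(d+1)$-spread. Abbreviate

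$$n=n_{d+1},\qquad p=p_d,\qquad \ell=\ell_d,\qquad \ell'=A_d,\qquad \varrho=2^{-A_{d+1}},$$

so that $1\le\ell\le\ell'$. There are at most $n$ $d$-flats $\Lambda_k$ and at most $n$ $(d-1)$-flats $Z_k$ with the following property.

> $(\star)$ Outside a set of $\pi$-mass $\varrho$, every point is within $\varrho$ of some $\Lambda_k$ or within $2^{-C_{d+1}\ell'}$ of some $Z_k$.

We discard those flats that miss the ball of radius two, which does not affect $(\star)$.

**Choosing the flat.** Let $\Lambda=o+V$ be one of the $\Lambda_k$, where $V$ is a linear subspace and $o\perp V$. Write $\bar u$ for the orthogonal projection of $u$ on $\Lambda$. For an affine function $g$ on $\Lambda$, put $[g]:=|g(o)|+\|\nabla g\|$. If $\|u\|\le1$, then $\|\bar u-o\|\le1$ and

$$[g]\ \ge\ |g(\bar u)|\ \ge\ \tfrac13[g]\min\{1,\operatorname{dist}(\bar u,\{g=0\})\}.\tag{1}$$

The second inequality is immediate if $\|\nabla g\|\ge[g]/3$. Otherwise $|g(\bar u)|\ge|g(o)|-\|\nabla g\|\ge[g]/3$.

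We attach two kinds of objects to $\Lambda$.

- Let $H_1,H_2,\dots$ be the distinct zero sets in $\Lambda$ of those pieces of $\Phi$ that are nonconstant on $\Lambda$ and vanish at a point of $\Lambda$ within distance two of $o$.
- For each $k$, let $w_k$ be a $1$-Lipschitz affine function on $\mathbb R^r$ that vanishes on $\Lambda_k$ and maximizes $\delta_k:=[\,w_k|_\Lambda\,]$.

Now apply $d$-spreadness. As $(d-1)$-flats take the $Z_k$ and, for every choice of $\Lambda$, the $H_i$ and the zero sets of the nonconstant $w_k|_\Lambda$. As $(d-2)$-flats take all the nonempty intersections $H_i\cap H_j$ with $i\ne j$. Each family has at most $n_d$ members.

By $(\star)$, for large $\kappa$ there are a choice of $\Lambda$ and a set $U$ of mass $\pi(U)\ge2^{-\ell'}/(2n)$ with the following properties. Every $u\in U$ is within $\varrho$ of $\Lambda$ and farther than $2^{-\ell'}$ from every $Z_k$. Its projection $\bar u$ is at distance at least $2^{-\ell'-1}$ from the attached $(d-1)$-flats, and at least $2^{-C_d\ell-1}$ from the intersections $H_i\cap H_j$. Fix this $\Lambda$. From now on, we regard functions on $\Lambda$ as functions of $u$ through $\bar u$.

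**Choosing a direction.** If there are no $H_i$, skip this step. Otherwise let $e$ be a uniformly random unit vector in $V$. For a nonempty intersection $Z=H_i\cap H_j$,

$$\operatorname{dist}(\bar u,Z+\mathbb Re)=\operatorname{dist}(\bar u,Z)\,|\sin\vartheta|,$$

where the angle $\vartheta$ is uniform. Hence, for a small constant $c>0$ and each $u\in U$, the following two events hold together with probability at least $1/2$:

- all these sines are at least $c$ in absolute value;
- the unit normal of every $H_i$ has inner product at least $c$ with $e$ in absolute value.

By averaging, we can fix $e$ so that both hold on half of the mass of $U$. Replace $U$ by that part.

Let $t_i$ be the affine function on $\Lambda$ that vanishes on $H_i$ and has derivative $c/3$ along $e$. Then $[t_i]\le1$. For $i<j$, put $g_{ij}:=(t_i-t_j)/[t_i-t_j]$. The zero set of $g_{ij}$ is $(H_i\cap H_j)+\mathbb Re$, which is empty if $H_i$ and $H_j$ are parallel. By (1),

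$$|t_i|\ge2^{-O(\ell')}\quad\text{and}\quad |g_{ij}|\ge2^{-O(\ell)}\qquad\text{on }U.$$

Call the quadratic polynomials $t_i^2$, $g_{ij}^2$ and $\operatorname{dist}(u,Z_k)^2/9$ *guards*. There are at most $p$ of them. Each has coefficient norm $O(1)$ and takes values in $[0,1]$ on the unit ball. To each guard $q$ assign a number $b_q\ge1$ such that $q\ge2^{-b_q}$ on $U$. For the three types we can take $b_q=O(\ell')$, $b_q=O(\ell)$ and $b_q=6\ell'$, respectively.

A point of the unit ball is *safe* if $q>2^{-(2p+1)b_q}$ for every guard $q$. All points of $U$ are safe. By the choice of $C_{d+1}$, no safe point is within $2^{-C_{d+1}\ell'}$ of any $Z_k$.

**Matching the sign.** Let $s(u):=\operatorname{sign}\Phi(\bar u)\in\{-1,0,1\}$. We construct a polynomial $S$ of degree $O(\ell\ell')$ and norm $2^{O(\ell\ell')}$ such that

$$S(u)s(u)\ge1\qquad\text{at every safe point with } s(u)\ne0.\tag{2}$$

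The sign function commutes with maxima and minima. Hence $s$ is a function of the signs of the $t_i$. If there are no $t_i$, a constant $S$ suffices.

Otherwise, fix an ordering $\sigma$ of the values $t_i$, and write $\sigma_{ij}$ for the sign it gives to $t_i-t_j$. The vectors of nonzero signs of the $t_i$ compatible with $\sigma$ form a chain, in which each step changes one new coordinate. So there are a sign $\varepsilon_\sigma$ and an index set $I_\sigma$ such that

$$s=\varepsilon_\sigma\prod_{i\in I_\sigma}\operatorname{sign}t_i$$

along this chain, wherever $s\ne0$.

Choose positive integers $T=O(\ell)$ and $k=O(\ell'/\ell)$ such that $|g_{ij}|\ge2^{-T}$ and $|t_i|\ge2^{-kT}$ at safe points. We approximate the signs of the $t_i$ crudely and the signs of the $g_{ij}$ accurately. For the crude approximation, put

$$f(t):=\sum_{j=0}^T\frac{2^{-kj}\,t}{t^2+4^{-kj}},\qquad B(t):=\prod_{j=0}^T(t^2+4^{-kj})\ \ge\ 2^{-kT(T+1)}.$$

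The $j$th summand of $f$ has the sign of $t$. Its absolute value lies between $m_j/2$ and $m_j$, where $m_j=\min\{2^{kj}|t|,(2^{kj}|t|)^{-1}\}$. Therefore $2^{-k-1}\le|f(t)|\le4$ whenever $2^{-kT}\le|t|\le1$.

For the accurate approximation, put

$$N(g):=\prod_{j=0}^T(g+2^{-j})^{2a}$$

for a positive integer $a$. If $2^{-T}\le g\le1$, then some $2^{-j}$ is within a factor two of $g$. Therefore $0\le N(-g)\le9^{-a}N(g)$. Also $N(g)\ge2^{-aT(T+1)}$.

Define the polynomial

$$S_0:=\prod_iB(t_i)\ \sum_\sigma\varepsilon_\sigma\prod_{i\in I_\sigma}f(t_i)\prod_{i<j}N(\sigma_{ij}g_{ij}).$$

Consider a safe point with $s\neq0$, and let $N_*=\prod_{i<j}N(|g_{ij}|)$. The summand for the true ordering has sign $s$ and absolute value at least $2^{-(k+1)K}N_*$. The other summands total at most $K!\,4^K9^{-a}N_*$ in absolute value. For a suitable $a=O(k)$, we get $sS_0\ge2^{-O(kT^2)}$. The polynomial $S_0$ has degree $O(kT)$ and norm $2^{O(kT)}$. Since $kT^2=O(\ell\ell')$, rescaling $S_0$ gives (2).

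**Suppressing the other $d$-flats.** There are at most $n$ numbers $\delta_k$. Hence, for some $\Delta\in\{\kappa^i\ell\ell':0\le i\le n\}$, none of them lies in $(2^{-\kappa\Delta},2^{-\Delta}]$. Note that $\varrho\le2^{-\kappa\Delta}$. Put

$$W:=\prod_{k:\ \delta_k>2^{-\Delta}}w_k^2 .$$

Then $\|W\|=O(1)$, and $0\le W\le 9^n$ on the unit ball. On $U$, inequality (1) gives $|w_k(u)|\ge2^{-\Delta-\ell'}/6-\varrho$ for each factor. For large $\kappa$, it follows that

$$\omega:=\int_UW\,d\pi\ge2^{-O(\Delta)}.$$

Let $E$ be the set of safe points with $\operatorname{sign}\Phi(u)\ne s(u)$. We claim that

$$\int_EW\,d\pi=O(2^{-\kappa\Delta}).\tag{3}$$

By $(\star)$, it suffices to consider points within $\varrho$ of some $\Lambda_k$. If $\delta_k>2^{-\Delta}$, then $W=O(\varrho^2)$ at such points.

Otherwise $\delta_k\le2^{-\kappa\Delta}$. By the definition of $\delta_k$, the point $o$ is within $\delta_k$ of $\Lambda_k$. Also, every unit vector of $V$ is within $\delta_k$ of the direction space of $\Lambda_k$. The two direction spaces have the same dimension, so the last statement also holds with their roles exchanged. Hence $\|u-\bar u\|=O(2^{-\kappa\Delta})$. Since $\Phi$ is $1$-Lipschitz, $u\in E$ forces $|\Phi(u)|=O(2^{-\kappa\Delta})$. As $\pi=|\Phi|\mu$, the set of such points has $\pi$-mass $O(2^{-\kappa\Delta})$. This proves (3).

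**Suppressing the unsafe points.** For $\Gamma\ge\max_qb_q$, put

$$G:=\prod_{\text{guards }q}(2^{b_q}q)^{\lceil\Gamma/b_q\rceil}.$$

This polynomial is nonnegative and is at least one on $U$. It has degree $O(\Gamma)$ and norm $2^{O(\Gamma)}$. Each factor is at most $2^{2\Gamma}$ on the unit ball. At an unsafe point some factor is at most $2^{-2p\Gamma}$, so $G\le2^{-2\Gamma}$ there.

Finally, let $R:=WGS$. By (2), at safe points outside $E$ with $\Phi\neq0$ we have $R\operatorname{sign}\Phi\ge WG$. Therefore

$$\int R\,\Phi\,d\mu\ \ge\ \omega-(1+\|GS\|)\int_EW\,d\pi-9^n\|S\|\,2^{-2\Gamma}.$$

Choose $\Gamma=O(\Delta)$ so that the last term is at most $\omega/4$. Then $\|GS\|\le2^{O(\Delta)}$. None of these implicit constants depends on $\kappa$. By (3), we can therefore fix $\kappa$, depending only on $r$ and $K$, so that the middle term is also at most $\omega/4$.

We conclude that $\int R\Phi\,d\mu\ge2^{-O(\Delta)}$, where $R$ has degree $O(\Delta)$ and norm $2^{O(\Delta)}$. Some monomial of $R$ thus has correlation at least $2^{-O(\Delta)}$ with $\Phi$ in absolute value. Since $\Delta\le A_{r+1}=O(L^{F_{r+1}})$, the lemma follows. ∎

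### A.2 Proof of Theorem 2

Thresholding a predictor $p$ at $1/2$ gives excess error at most $2\,\mathbb E|p-\eta|$. After halving $\epsilon$, it therefore suffices to achieve $\mathbb E|p-\eta|\le\epsilon$.

We use the feature map $\phi(x)=\bigoplus_{k\ge0}2^{-(k+1)/2}x^{\otimes k}$. It satisfies $\|\phi(x)\|\le1$, and its kernel is $1/(2-\langle x,x'\rangle)$. For a predictor $p$ with finitely many values $c\in[0,1]$, define

$$g_c:=\mathbb E\big[\mathbf 1[p(x)=c]\,(y-c)\,\phi(x)\big].$$

Let $A\ge1$ be the bound of Lemma 1 for $L=\log(2\lambda/\epsilon)$, and put $\theta:=(\epsilon/2)2^{-2A}$. We claim that

$$\mathbb E|p-\eta|>\epsilon\quad\Longrightarrow\quad\sum_c\|g_c\|\ge\theta.\tag{4}$$

Let $u\in\mathbb R^r$ be orthonormal coordinates of the projection of $x$ on a subspace containing the row space of $M$. If $\mathbb E|p-\eta|>\epsilon$, then the levels $c$ with $\mathbb E[\,|\eta-c|\mid p=c]\ge\epsilon/2$ have total probability at least $\epsilon/2$. On each such level, apply Lemma 1 to $\Phi=(\eta-c)/\lambda$ and the conditional law of $u$. The resulting monomial equals $\langle w,\phi(x)\rangle$ for some $w$ with $\|w\|\le2^{(A+1)/2}\le 2^A$. Hence $\|g_c\|\ge2^{-2A}\,\mathbf P[p=c]$. Summing over these levels gives (4).

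**The algorithm.** Let $J=\lceil4/\theta^2\rceil$. Predictors take values in the grid $\{0,1/J,\dots,1\}$, starting from $p\equiv0$. Repeat the following for at most $J+1$ rounds.

1. From $m'$ fresh examples, form the empirical versions $\hat g_c$ of the $g_c$.
2. If $\sum_c\|\hat g_c\|<7\theta/8$, return $p$.
3. Otherwise put $q(x):=\langle\hat g_{p(x)},\phi(x)\rangle/\|\hat g_{p(x)}\|$, with $0/0=0$. Replace $p$ by $p+\theta q/2$, clipped to $[0,1]$ and rounded to the nearest grid point.

**Analysis.** In each round,

$$\mathbb E\sum_c\|\hat g_c-g_c\|\le\sum_c\sqrt{\mathbf P[p=c]/m'}\le\sqrt{(J+1)/m'}.$$

Take $m'=\operatorname{poly}(1/\theta)$ large enough. By Markov's inequality, with probability at least $2/3$ we have $\sum_c\|\hat g_c-g_c\|\le\theta/8$ in every round. On this event, (4) shows that any returned predictor is accurate.

In a round that does not return, $|q|\le1$ and $\mathbb E[q(\eta-p)]\ge3\theta/4$. The step therefore lowers $\mathbb E(\eta-p)^2$ by at least $\theta^2/2$. Clipping does not increase this quantity, and rounding increases it by at most $1/J\le\theta^2/4$. So there are at most $J$ updates before the algorithm returns.

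All norms and inner products are computed with the kernel, and $p$ is evaluated by replaying the updates. The sample size is $\operatorname{poly}(1/\theta)=2^{O(A)}$, and the time is polynomial in this number and in $D$. ∎

### A.3 Proof of Lemma 3

**Proof overview.** The classifier finds the first coordinate $z_d$ that is not large and outputs $\min(z_d,z_{d+1})$. Applying Lemma 7 below to each consecutive pair of coordinates shows that every polynomial that nearly matches its sign is enormous. The measure $\mu$ is then obtained by duality.

Let $Q=2^{15}$, and let $t$ be the power of two with $\log n\le t<2\log n$. Put

$$T_d:=16\,(t/16)^{F_d},\qquad N:=T_{r+1},\qquad \zeta:=2^{-N}.$$

Then $T_1=T_2=t$ and $T_dT_{d+1}=16\,T_{d+2}$. For large $n$, every ratio $T_{d+1}/T_d$ is a positive integer, $N\ge2t$, and $256N^2\le Q^t$.

**The classifier.** Write $\operatorname{clip}(a;b,c)=\min\{\max\{a,b\},c\}$. Put $\varphi_r=0$ and, for $d=r-1,\dots,1$, put

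$$\varphi_d=\operatorname{clip}(\varphi_{d+1};\,m_d-g_d,\,m_d+g_d),$$

where

$$m_d=\min(z_d,z_{d+1}),\qquad g_d=8N\max\{0,|z_d|-\tfrac54\}.$$

Let $\Phi:=\operatorname{clip}(\varphi_1;-2,2)$ on the cube $\mathcal C=[-4N,4N]^r$. If $z\in\mathcal C$ and $|z_i|\ge2$, then $[m_i-g_i,m_i+g_i]$ contains $[-2,2]$. Hence, for $z\in\mathcal C$ and $d<r$,

$$|z_i|\ge2\ \ (i<d),\quad |z_d|\le\tfrac54,\quad |z_{d+1}|\le2\qquad\Longrightarrow\qquad\Phi(z)=\min(z_d,z_{d+1}).\tag{5}$$

Define

$$b(z):=\operatorname{clip}(1-2r\|z\|_\infty;0,\tfrac12),\qquad \psi(z):=\operatorname{clip}\big(\tfrac14\varphi_1(4Nnz);-b(z),b(z)\big).$$

Each $\varphi_d$ adds at most ten pieces, and the last clipping adds at most $4r+2$. All pieces of $\psi$ are $O(N^2n)$-Lipschitz, and $b(z)=0$ when $\|z\|\ge1/2$. This proves part 1. On $[-\frac1n,\frac1n]^r$ we have $\psi(z)=\frac14\Phi(4Nnz)$.

**Polynomials must grow.** Let $p^1=(Q^{-6t},Q^{-6t},0,\dots,0)$. Suppose that $R$ has degree less than $2N$ in each variable. We claim that

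$$R\Phi\ge-1\text{ on }\mathcal C\quad\text{and}\quad|R(p^1)|\ge Q^{7t}\qquad\Longrightarrow\qquad\max_{\mathcal C}|R|\ge Q^{7N}.\tag{6}$$

We show by induction on $d=1,\dots,r$ that there is a point $p\in\mathcal C$ with $|R(p)|\ge Q^{7T_{d+1}}$ and

$$|p_i|\ge2\ \ (i<d),\qquad |p_d|\le\tfrac14Q^{-2T_d},\qquad |p_{d+1}|\le\tfrac12Q^{-5T_{d+1}},\qquad p_i=0\ \ (i>d+1).$$

Conditions on coordinates beyond $r$ are omitted. The point $p^1$ serves for $d=1$, and the case $d=r$ gives (6).

Suppose that $p$ is given for some $d<r$. Put $T=T_d$, $k=T_{d+1}/T_d$, $\rho=Q^{-3T_{d+1}}$, and

$$P(u,v):=R(p+u\,e_d+\rho v\,e_{d+1}).$$

Let $\frac12Q^{-2T}\le|u|\le1$ and $Q^{-2kT}\le|v|\le1$. By (5), the value of $\Phi$ at the corresponding point has the sign of $\min(u,v)$ and absolute value at least $\frac12Q^{-5T_{d+1}}$. Since $k\le T_{d+1}$,

$$P(u,v)\operatorname{sign}\min(u,v)\ \ge\ -2Q^{5T_{d+1}}\ \ge\ -Q^{-k}|P(0,0)|.$$

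Lemma 7 now gives

$$\|P\|\ge Q^{k(T^2-1)}|P(0,0)|\ge 256N^2\,Q^{12T_{d+2}}.$$

Apply Lemma 8(b) to $P(3u,3v)$, whose norm is at least $\|P\|$. It gives nonzero integers $a,a'\in[-N,N]$ with $|P(3a,3a')|\ge Q^{12T_{d+2}}$. At the corresponding point, coordinate $d$ has absolute value in $[2,4N]$. Coordinate $d+1$ has absolute value at most $4N\rho\le\frac14Q^{-2T_{d+1}}$, and all later coordinates are zero. This completes the induction.

**The measure.** Consider the polynomials $R(z)=R_0(z/(4N))$, where $R_0$ has degree less than $2N$ in each variable and $\|R_0\|\le Q^N$. None of them satisfies $|\Phi|-R\Phi\le Q^{-8t}$ throughout $\mathcal C$. Indeed, this inequality would give $R(p^1)\ge1/2$, and $Q^{8t}R$ would satisfy the hypotheses of (6). Then $Q^{8t+N}\ge Q^{7N}$, which contradicts $N\ge2t$.

By the minimax theorem, there is a probability measure $\mu_0$ on $\mathcal C$ with

$$\int|\Phi|\,d\mu_0-Q^N\max_{\alpha\in\{0,\dots,2N-1\}^r}\Big|\int\Big(\frac z{4N}\Big)^\alpha\Phi\,d\mu_0\Big|\ \ge\ Q^{-8t}.$$

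By Carathéodory's theorem, we may take $\mu_0$ to have at most $(2N)^r+2$ atoms. Let $\mu$ be its image under $z\mapsto z/(4Nn)$. Then $\int|\psi|\,d\mu\ge Q^{-8t}/4\ge n^{-O(1)}$, which is part 2.

For part 3, put $m_\alpha=\int(nz)^\alpha\psi\,d\mu$. We have $|m_\alpha|\le Q^{-N}$ when all $\alpha_i<2N$, and $|m_\alpha|\le1$ always. After scaling by $n$, the density of the convolution with respect to the standard Gaussian measure is $\sum_\alpha m_\alpha \mathrm{He}_\alpha/\alpha!$. Here $\mathrm{He}_\alpha$ are the Hermite polynomials. By Cauchy–Schwarz and orthogonality, for large $n$,

$$\|(\psi\mu)*\mathcal N(0,n^{-2}I)\|_{L^1}^2\le\sum_\alpha\frac{m_\alpha^2}{\alpha!}\le e^rQ^{-2N}+\frac{re^r}{(2N)!}\le\zeta^2. \qquad ∎$$

**Lemma 7 [growth over unequal numbers of scales].** *Let $Q=2^{15}$, let $k,T$ be positive integers, and let $P=\sum c_{ij}u^iv^j$ be a real polynomial with $c_{00}\ne0$. Suppose that*

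$$P(u,v)\operatorname{sign}\min(u,v)\ge-Q^{-k}|c_{00}|$$

*whenever $\frac12Q^{-2T}\le|u|\le1$ and $Q^{-2kT}\le|v|\le1$. Then $\|P\|\ge Q^{k(T^2-1)}|c_{00}|$.*

*Proof.* Let $\gamma(x)=x^2-2Tx$ for $x\le T$, and $\gamma(x)=-T^2$ for $x\ge T$. This function is convex and nonincreasing. Choose $(i_0,j_0)$ to maximize

$$|c_{ij}|\,Q^{k(\gamma(i/k)+\gamma(j))},$$

and put $x_0=i_0/k$. The maximum is at least $|c_{00}|$. If $x_0>T-1$ or $j_0>T-1$, the weight of $c_{i_0j_0}$ is at most $Q^{-k(T^2-1)}$, and we are done. So suppose that $x_0,j_0\le T-1$.

Put $U=Q^{\gamma'(x_0)}\in[Q^{-2T},1]$ and $V=Q^{k\gamma'(j_0)}\in[Q^{-2kT},1]$. For $a\le T-1$, the gap $\gamma(x)-\gamma(a)-\gamma'(a)(x-a)$ is nonnegative. It equals one at $x=a\pm1$, so by convexity it is at least $|x-a|$ when $|x-a|\ge1$. Maximality therefore gives

$$\frac{|c_{ij}|U^iV^j}{|c_{i_0j_0}|U^{i_0}V^{j_0}}\le Q^{-|i-i_0|\,\mathbf 1[|i-i_0|\ge k]}\;Q^{-k|j-j_0|}.$$

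Take $u=Ux$ with $\frac12\le|x|\le1$, and $v=\pm V$. Separating the terms with $j=j_0$ and $|i-i_0|<k$, write

$$P(u,v)=c_{i_0j_0}u^{i_0}v^{j_0}\big(f(x)+E\big),\qquad f(x)=\sum_{|\delta|<k}b_\delta x^\delta,\quad b_0=1.$$

The function $f$ does not depend on the sign of $v$. Using $|x^\delta|\le2^{|\delta|}$ and summing geometric series, we get

$$|E|\le4(2/Q)^k+4Q^{-k}\,2^{k+1}<\tfrac12\,500^{-k}.$$

Apply Lemma 8(a) to $x^{k-1}f(x)$. It gives $x_+\in[\frac12,1]$ and $x_-\in[-1,-\frac12]$ with $|f(x_\pm)|\ge500^{-k}$. Consider the four points with $u\in\{Ux_+,Ux_-\}$ and $v\in\{V,-V\}$. Since $a\gamma'(a)=\gamma(a)+a^2$ for $a\le T$, at each of them

$$|c_{i_0j_0}u^{i_0}v^{j_0}|\ge|c_{00}|\,Q^{kx_0^2}\,2^{-kx_0}\ge2^{-k}|c_{00}|.$$

Thus $|P|\ge\frac12\,1000^{-k}|c_{00}|>Q^{-k}|c_{00}|$ at all four points. By hypothesis, $P$ has the sign of $\min(u,v)$ there.

At these points, changing the sign of $v$ multiplies the sign of $P$ by $(-1)^{j_0}$. The two points with $u>0$ show that $j_0$ is odd. The two points with $u<0$ show that $j_0$ is even. This is a contradiction. ∎

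**Lemma 8 [coefficients from values].**

*(a) If $f$ has degree at most $2k$, then $\|f\|\le500^k\max_{[1/2,1]}|f|$. The same holds for the interval $[-1,-1/2]$.*

*(b) If $P(u,v)$ has degree less than $2N$ in each variable, then $\|P\|\le256N^2\max|P(a,a')|$, where the maximum is over $a,a'\in\{\pm1,\dots,\pm N\}$.*

*Proof.* For (a), put $s=2k$ and interpolate at $s+1$ equally spaced points. The $j$th Lagrange polynomial has norm at most $(4s)^s/(j!(s-j)!)$. These norms sum to at most $(8s)^s/s!\le(8e)^{s}\le500^k$.

For (b), the Lagrange polynomial for the node $a>0$ among $\{\pm1,\dots,\pm N\}$ is

$$\frac{u+a}{2a}\prod_{1\le b\le N,\ b\ne a}\frac{u^2-b^2}{a^2-b^2}.$$

Its norm is at most

$$\frac{2\,(N!)^2}{(N-a)!\,(N+a)!}\prod_{b\ge1}(1+b^{-2})\le\frac{2\sinh\pi}{\pi}<8.$$

Negative nodes are symmetric. Interpolating on the $4N^2$ grid points gives the bound. ∎

### A.4 Proof of Lemma 4

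Take $\psi$ and $\mu$ from Lemma 3. Let $\nu$ be the law of the $r\times r$ matrix $I+(2/n)\Xi$, where $\Xi$ has independent standard Gaussian entries. Call a matrix $A$ *good* if $\|A-I\|\le1/8$ in spectral norm. This fails with $\nu$-probability $e^{-\Omega(n^2)}$.

**The map.**

1. Draw $v\sim\mu$, and let $y=1$ with probability $\frac12+\psi(v)$.
2. Independently draw $A$ from the law $c_0\,\mathbf 1[A\text{ good}]\,|\det A|^{-1}\,\nu(dA)$. The normalizing constant $c_0$ is $\Theta(1)$.
3. Stack the inputs as the rows of a matrix $Y\in[0,1)^{r\times(n+1)}$. Add $A^{-1}v$ to its last column, modulo one.
4. For each column $Y_i$, draw $X_i$ from $A(Y_i+\mathbb Z^r)$ with probabilities proportional to the density of $\mathcal N(0,n^2I_r)$.
5. Output $x=X/n^2\in\mathbb R^D$ and $y$. If $\|x\|>1$, replace $x$ by $0$.

Step 2 is done by rejection sampling. In Step 4 it suffices to list polynomially many lattice points, since $r$ is fixed.

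If the inputs are uniform, then $Y$ remains uniform after Step 3 and is independent of $(A,v,y)$. So $x$ is independent of $y$. Also $|\int\psi\,d\mu|\le\zeta$ by Lemma 3(3). This proves part 2.

**The density of the output.** Now let the inputs be torus samples, and put $\bar s=(-s,1)\in\mathbb Z^{n+1}$. Let $\chi$ be the density of a uniform vector $e\in[-\beta,\beta]^r$. Given $A$ and $v$, the matrix $Y$ has the periodic density $\sum_{j\in\mathbb Z^r}\chi(Y\bar s-A^{-1}v-j)$.

By Poisson summation, each normalizing sum in Step 4 equals $(1\pm e^{-\Omega(n^2)})/|\det A|$, uniformly in $Y_i$. Let $\mathcal G$ be the density of a matrix with independent $\mathcal N(0,n^2)$ entries, and write $z=X\bar s$. It follows that, given $A$ and $v$, the matrix $X$ has density

$$(1\pm e^{-n})\,\mathcal G(X)\sum_{j\in\mathbb Z^r}\chi\big(A^{-1}(z-v)-j\big).$$

This density is at most $2\beta^{-r}\mathcal G(X)$. Hence the replacement in Step 5 has probability $O(e^{-n})$, and we absorb it into the error terms.

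Define

$$q_j(w):=\int_{A\text{ good}}|\det A|^{-1}\chi(A^{-1}w-j)\,\nu(dA).$$

This is the density of $A(j+e)$ under $A\sim\nu$, restricted to the event that $A$ is good. The joint density of $(X,y)$ is

$$(1\pm e^{-n})\,c_0\,\mathcal G(X)\sum_j\int\Big(\tfrac12+(2y-1)\psi(v)\Big)q_j(z-v)\,d\mu(v).\tag{7}$$

Under $\mathcal G$, the vector $z$ has the density $g$ of $\mathcal N(0,\sigma^2I_r)$, where $\sigma=n\|\bar s\|\in[n,n^2]$.

**The labels fit the model.** Let $\mathcal D_s$ have the same marginal on $x$ as the output, and let its label probability be $\frac12+\psi(n^2x\bar s)$. By (7), the total variation distance between the two distributions is at most

$$O(e^{-n})+c_0\sum_{j\in\mathbb Z^r}\int g(z)\,\Big|\int\big(\psi(v)-\psi(z)\big)q_j(z-v)\,d\mu(v)\Big|\,dz.$$

In the term $j=0$, we have $\|z-v\|\le2\sqrt r\beta$. Since $\psi$ is $n^2$-Lipschitz, $|\psi(v)-\psi(z)|\le\zeta$. This term is therefore at most $\zeta$.

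In a term with $j\ne0$, we have

$$\|z\|\ge\tfrac78(\|j\|-\sqrt r\beta)-\sqrt r/n\ge\|j\|/2,$$

so $\psi(z)=0$. The term is thus at most

$$\|(\psi\mu)*q_j\|_{L^1}\cdot\max_{\|z\|\ge\|j\|/2}g(z).$$

Under $A\sim\nu$ and given $e$, the vector $A(j+e)$ is Gaussian with covariance $(2/n)^2\|j+e\|^2I\succeq n^{-2}I$. Its law is therefore a convolution of $\mathcal N(0,n^{-2}I)$ with a probability measure. By Lemma 3(3), and allowing for the restriction to good $A$,

$$\|(\psi\mu)*q_j\|_{L^1}\le\zeta+e^{-\Omega(n^2)}.$$

Finally, $\sum_j(2\pi\sigma^2)^{-r/2}e^{-\|j\|^2/(8\sigma^2)}=O(1)$. So the total variation distance is $O(\zeta)$.

**The metric and the signal.** Regard $x$ as an $r\times(n+1)$ matrix, and put

$$M_sx:=\big(x\bar s/\|\bar s\|,\,0,\dots,0\big),\qquad h_n(u):=\tfrac12+\psi\big(n^2\|\bar s\|\,(u_1,\dots,u_r)\big).$$

The matrix $M_s$ has $r$ orthonormal rows, and its other rows are zero. So $M_s\in\mathcal M_r$. Since $\|\bar s\|^2=\lfloor n/2\rfloor+1$, the function $h_n\in\mathcal H_{14r,n^5}$ does not depend on $s$. The label probability of $\mathcal D_s$ is $h_n(M_sx)$.

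On the unit ball, $g\ge\Omega(n^{-2r})$. Keeping only the term $j=0$ in (7), we obtain

$$\tfrac12-\operatorname{err}^*(\mathcal D_s)=\mathbb E|\eta-\tfrac12|\ \ge\ \Omega(n^{-2r})\Big(\int|\psi|\,d\mu-\zeta\Big)-O(e^{-n})\ \ge\ n^{-O(1)}.\qquad ∎$$

### A.5 Proof of Theorem 5

Choose $C\ge5$ so that $\operatorname{err}^*(\mathcal D_s)\le\frac12-5\epsilon$ for $\epsilon=n^{-C}$. Then choose $c>0$ so that $m_0\le\zeta^{-1/2}$.

**Part 1.** We first convert LWE samples to torus samples. Map $(a,b)$ to

$$a'=(a+u)/q,\qquad b'=b/q+e' \bmod 1,$$

where $u$ is uniform on $[0,1)^n$ and $e'$ is uniform on $[-\beta,\beta]$. Then $a'$ is uniform. For an LWE sample, $b'-\langle a',s\rangle$ equals $e'$ plus a shift, modulo one. The shift is independent of $e'$ and has size at most $(n+1)\alpha$. So the result is within total variation distance $(n+1)\alpha/\beta$ of a torus sample. A uniform sample is mapped to within distance $1/(q\beta)$ of the uniform law. If the constant in the LWE assumption is large enough, both distances are at most $\zeta$.

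Suppose that an efficient learner uses at most $m_0$ examples for infinitely many $n$. Run it, with its time bound enforced, on examples generated by Lemma 4. Measure the error of its output on $\lceil n/\epsilon^2\rceil$ further examples, and accept if this error is below $\frac12-2\epsilon$. Over all the examples used, the total variation errors add up to $O(\sqrt\zeta)$.

If the inputs are uniform, every classifier has error at least $\frac12-\zeta$. By Hoeffding's inequality, we accept with probability $O(\sqrt\zeta)$.

If the inputs are LWE samples, then $s$ has $\lfloor n/2\rfloor$ ones with probability at least $1/(n+1)$. In that case the learner reaches error $\frac12-4\epsilon$, and we accept, with probability at least $\frac23-o(1)$.

The test therefore has advantage at least $1/(2n)$. It runs in quasi-polynomial time, with $\mu$ as advice. This contradicts the assumption.

**Part 2.** Let $\mathcal D_0$ be the output law of Lemma 4 on uniform inputs. We answer every query by its expectation under $\mathcal D_0$.

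Write the density of $r$ torus samples with secret $s$ as $1+\Delta_s$. Then $\|\Delta_s\|_{L^2}^2\le\beta^{-r}$. The Fourier coefficients of $\Delta_s$ are supported on $\{k\bar s^{\mathsf T}:k\in\mathbb Z^r\setminus\{0\}\}$. These sets are disjoint for distinct $s$, so the functions $\Delta_s$ are orthogonal.

Given a query, compose it with the map of Lemma 4 and average over the map's randomness. This gives a $[-1,1]$-valued function $f$ of the $r$ inputs. By Bessel's inequality,

$$\sum_s\langle f,\Delta_s\rangle^2\le\beta^{-r}.$$

So $|\langle f,\Delta_s\rangle|\le\zeta$ for all but $\beta^{-r}\zeta^{-2}=2^{o(n)}$ secrets. For every remaining secret with $\lfloor n/2\rfloor$ ones, our answer is within $O(\zeta)\le1/m_0$ of the expectation under $\mathcal D_s$.

Fix the learner's random choices and suppose that it makes at most $2^{n/2}$ queries. Count the error of its output as one more query. There are at least $2^n/(n+1)$ secrets with $\lfloor n/2\rfloor$ ones. For a $1-o(1)$ fraction of them, all our answers are valid and the output has error at least $\frac12-O(\zeta)$ under $\mathcal D_s$. Averaging over the learner's random choices gives a secret on which it fails with probability $1-o(1)$. ∎
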